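# Limits of Hermite Interpolation on the Imaginary Axis in $\mathcal L_\infty$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the subspaces and the speed of convergence in Mengi's subspace framework for $\mathcal L_\infty$ model reduction. The framework substitutes for a large system a small one that Hermite interpolates it on the imaginary axis. For fixed $\varepsilon\in(0,1/4)$ and $n\to\infty$, we exhibit stable single-input-single-output systems of order $n$, within $\varepsilon$ of a first-order system of norm one, for which every such interpolant of order $o(\sqrt n)$ has error at least $1-o(1)$, wherever on the axis the points are placed. For these systems, the least order giving error $3\varepsilon$ lies between $(2/\pi-o(1))\sqrt{n\log(1/(4\varepsilon))}$ and $\sqrt{n\log(1/\varepsilon)}+4$. A lower bound of the same form holds for the subspace dimension in the framework.

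We then address the order of convergence at nonsmooth minimizers, which was left open. For every reduced order, there are systems with a unique, sharp minimizer on which the optimality gaps follow any prescribed strictly decreasing sequence of sufficiently small positive numbers, to any prescribed relative accuracy. This holds in exact arithmetic, for suitable fixed initial data, with every reduced problem solved globally. Prescribing $K$ iterations takes a system of order $4K+O(1)$.

**Key words.** $\mathcal L_\infty$ model reduction, Petrov–Galerkin projection, Hermite interpolation, lower bounds, spurious poles

## 1. Introduction

Consider a real system with one input and one output,
$$
Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
$$
of order $n$ and with transfer function $H(s)=C(sE-A)^{-1}B+D$. We write $\|H\|=\sup_{\omega\in\mathbb R}|H(\mathrm i\omega)|$ for the $\mathcal L_\infty$ norm. Let $\mathcal R_{\mathsf r}$ be the set of real rational functions of degree at most $\mathsf r$ with finite norm. For a prescribed $\mathsf r\ge1$, the $\mathcal L_\infty$ model reduction problem is to minimize
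$$
\mathcal F(R):=\|H-R\|,\qquad R\in\mathcal R_{\mathsf r}.
$$
We denote the infimum by $\mathcal F_*$, and call $\mathcal F(R)-\mathcal F_*$ the optimality gap of $R$.

Each evaluation of $\mathcal F$ is expensive when $n$ is large. Mengi [13] therefore minimizes $\|H_k-R\|$, where $H_k$ is a small Petrov–Galerkin projection of $H$, and enlarges the projection subspaces at the frequency where the true error is largest. In his experiments a few iterations suffice, and the subspaces stay small.

Two questions arise. Can the subspaces be kept small whenever $H$ has an accurate model of low order, at least if the interpolation frequencies are chosen well? And what order of convergence can be guaranteed at a minimizer where $\mathcal F$ is not smooth? The second question is posed in [13, §10].

### 1.1. Literature and Contributions

Subspace frameworks with interpolation on the imaginary axis converge superlinearly, under smoothness assumptions, for computing and minimizing $\mathcal L_\infty$ norms [1, 2]. For model reduction, quadratic convergence is derived in [13, §5] assuming that the error has a single maximizing frequency and that the reduced objectives are uniformly smooth. The errors plotted in [13, §8] have several maximizing frequencies. Nonsmoothness need not prevent fast convergence, as shown in [10] for univariate eigenvalue optimization and in [7] for higher-order cutting-plane models.

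The usual lower bounds on the error, such as Hankel singular values [8] and the recent $\mathcal H_2$ bounds in [3], apply to all models of a given order. They cannot separate interpolants from best approximations. We know of no earlier bound that does so for all choices of Hermite points on the imaginary axis.

Our first result is such a bound. Let
$$
\varphi(s)=\frac{s-1}{s+1},\qquad H^{n,\varepsilon}=\varphi-\varepsilon\varphi^n,\qquad 0<\varepsilon<1,\quad n\ge3. \tag{1.1}
$$
In discrete time this is a unit delay with a faint echo. The first-order model $\varphi$ has error $\varepsilon$. Yet every Hermite interpolant of order $N$ with points on the imaginary axis has error at least
$$
e^{-6N^2/n}-\varepsilon-6\varepsilon^{-1}\sqrt{N/n}.
$$
For this family, with small fixed $\varepsilon$ and large $n$, we show that order $\Theta(\sqrt{n\log(1/\varepsilon)})$ is necessary and sufficient for error $3\varepsilon$. Systems with a $\sqrt n$ barrier occur arbitrarily close to every nonconstant stable system. The barrier applies to the framework regardless of its initialization and its inner solver.

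The proof uses products of the extremal polynomials of Lachance, Saff and Varga [11]. This device originates with Halász, and was used by Kós and Denisov for exponential sums; see [5]. We combine it with a moment identity for orthogonal polynomials with prescribed zeros.

Our second result shows that a unique, sharp and nondegenerate minimizer guarantees no rate of convergence. Near any system satisfying Assumption 5.1, and for the initial data specified there, the optimality gaps can follow any strictly decreasing sequence of small positive numbers. The statement is modeled on the theorem of Greenbaum, Pták and Strakoš for GMRES [9]. Creating spurious poles by successively smaller perturbations is an idea from the Padé examples of Perron [14] and Wallin [15]. Here the spurious poles must also escape the refinement step of the framework and steer the minimizer of each reduced problem.

### 1.2. Outline

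Section 2 recalls the framework. Section 3 proves the lower bound for arbitrary interpolation points, and Section 4 shows that its order of magnitude is exact for (1.1). Section 5 constructs systems with prescribed convergence. Exact arithmetic is assumed throughout.

## 2. The Framework and Its Small Systems

For a finite set $\Omega\subset[0,\infty)$, let $\mathcal V$ be spanned by the real and imaginary parts of
$$
(\mathrm i\omega E-A)^{-1}B,\qquad (\mathrm i\omega E-A)^{-1}E(\mathrm i\omega E-A)^{-1}B,\qquad \omega\in\Omega .
$$
Define $\mathcal W$ likewise from $(E^T,A^T,C^T)$. With bases $V,W$ of these spaces, the *small system* $H_\Omega$ is the transfer function of $(W^TEV,W^TAV,W^TB,CV,D)$. As in [13], we regard it as well defined when the projected pencil is invertible on $\pm\mathrm i\Omega$. Then $H-H_\Omega$ vanishes to order four on $\pm\mathrm i\Omega$ [4, Theorem 1]. Orders of vanishing are always lower bounds.

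In terms of transfer functions, the method of [13, §3] is as follows.

**Algorithm 1.** Given $R_0\in\mathcal R_{\mathsf r}$ and $\Omega_0$, repeat for $k=0,1,\dots$:

1. If $k\ge1$, let $R_k$ minimize $\mathcal F_k(R):=\|H_k-R\|$ over $\mathcal R_{\mathsf r}$.
2. Let $\omega_k$ maximize $|(H-R_k)(\mathrm i\omega)|$ over $\omega\ge0$.
3. Set $\Omega_{k+1}=\Omega_k\cup\{\omega_k\}$ and $H_{k+1}=H_{\Omega_{k+1}}$.
4. (*Refinement.*) While $\omega_k$ is not a global maximizer of $|(H_{k+1}-R_k)(\mathrm i\omega)|$, add such a maximizer to $\Omega_{k+1}$ and update $H_{k+1}$.

The stopping test of [13, §7.2] returns $R_k$ after step 2 if $k\ge1$ and $|\mathcal F(R_k)-\mathcal F(R_{k-1})|\le\mathtt{tol}\cdot\mathcal F(R_k)$.

Refinement ensures $\mathcal F_{k+1}(R_k)=\mathcal F(R_k)$. By the triangle inequality,
$$
\|H-H_{k+1}\|\le 2\mathcal F(R_k). \tag{2.1}
$$
Thus an iteration with an accurate $R_k$ cannot be completed until the small system is accurate at every frequency.

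**Definition 2.1.** A function $\widehat H\in\mathcal R_N$ is an *imaginary-axis Hermite interpolant of order $N$* if $H-\widehat H$ vanishes to order $2m_j$ at distinct points $\mu_j\in\mathrm i\mathbb R\cup\{\infty\}$, where $\sum_j m_j=N$. We write $\mathcal E_N(H)$ for the infimum of $\|H-\widehat H\|$ over all such interpolants.

Every small system of finite norm obtained from subspaces of dimension $N$ belongs to this class. The class also permits higher multiplicities and an arbitrary feedthrough term.

We need two standard facts. The first expresses the principle behind the Loewner framework [12].

**Lemma 2.2.** *Let $E=I$, let $A$ be stable, and let $\Omega\subset(0,\infty)$ and $N=4|\Omega|$. Suppose $\widehat H\in\mathcal R_N$ has degree exactly $N$, $\widehat H(\infty)=D$, and $H-\widehat H$ vanishes to order four on $\pm\mathrm i\Omega$. Then $H_\Omega$ is well defined and equals $\widehat H$.*

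*Proof.* Let $V$ have the columns $(\mu I-A)^{-j}B$ and $W^T$ the rows $C(\mu I-A)^{-j}$, for $\mu\in\pm\mathrm i\Omega$ and $j=1,2$. By the resolvent identity, $W^TV$, $W^TAV$, $W^TB$ and $CV$ depend only on the derivatives of $H-D$ of order at most three at these points. They are therefore unchanged if we start from a minimal realization of $\widehat H$. For that realization, $V$ and $W$ are square and invertible by controllability and observability, so the projected system is equivalent to it. ∎

The proof also applies when $A,B,C$ are bounded operators and the state space is a Hilbert space.

**Lemma 2.3.** *Let $\Phi$ be a real proper rational function of degree exactly $\nu$. Consider the real rational functions of degree $\nu$ near $\Phi$ with the same value at infinity. Any $2\nu$ Hermite data at finite points other than poles, closed under conjugation, are smooth local coordinates on this set.*

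*Proof.* Write $\Phi=D+p/q$ with $q$ monic. A first variation equals $(q\,\delta p-p\,\delta q)/q^2$, whose numerator has degree less than $2\nu$. If its data vanish, the numerator is zero, and $\delta p=\delta q=0$ by coprimality. The inverse function theorem applies. ∎

## 3. A Lower Bound for Every Choice of Interpolation Points

We work in the variable $z=1/\varphi(s)$. It maps the extended imaginary axis to the unit circle and the left half-plane to the unit disk. Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the circle, and let $M(f)$ be the geometric mean of $|f|$ there. The quantity $M$ is multiplicative, and $|f(0)|\le M(f)\le\|f\|_2$ for polynomials. For a Laurent series $f$ at zero, $[f]_m$ is the sum of its terms of degree at most $m$.

In the next two lemmas, $w$ is a monic polynomial of degree $N\ge1$ with all zeros on the unit circle.

**Lemma 3.1.** *Let $m\ge N$ and $\ell=\lfloor m/N\rfloor+1$. There is a polynomial $h$ of degree at most $m$, divisible by $w$, such that $h(0)=1$ and*
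$$
\max_{|z|=1}|h(z)|\le L:=\Big(\sec\frac{\pi}{2\ell}\Big)^{\ell N}.
$$
*Moreover, $\log L\le (2\log 2)N^2/(m+1)$, and $\log L\le(\pi^2/8+o(1))N^2/m$ as $m/N\to\infty$.*

*Proof.* By [11], some polynomial of degree at most $\ell-1$ equals one at $0$, vanishes at $1$, and has maximum modulus $(\sec\frac\pi{2\ell})^\ell$ on the circle. Multiply $N$ rotated copies of it. The estimates follow because $\ell\ge(m+1)/N$ and $t^{-2}\log\sec t$ increases from $1/2$ to $8\log 2/\pi^2$ on $(0,\pi/4]$. ∎

Let $\mathcal P$ be the space of polynomials of degree at most $n$ that are divisible by $zw$. Let $\psi_{N+1},\dots,\psi_n$ be an orthonormal basis of $\mathcal P$ with $\deg\psi_j=j$. Whatever the zeros of $w$ are, each $\psi_j$ is concentrated in its highest coefficients.

**Lemma 3.2.** *If $\psi_j=\sum_k\psi_{j,k}z^k$, then $\sum_k(j-k)|\psi_{j,k}|^2=N/2$. In particular, for $m<j$,*
$$
\|[\psi_j]_m\|_2^2\le\frac{N}{2(j-m)}.
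$$

*Proof.* Write $\psi_j=zwu$, where $\deg u=j-1-N$. Then
$$
z\psi_j'=\psi_j+\frac{zw'}{w}\psi_j+zw\cdot zu'.
$$
The last term is $(j-1-N)\psi_j$ plus an element of $\mathcal P$ of lower degree, which is orthogonal to $\psi_j$. Also $\operatorname{Re}(zw'/w)=N/2$ almost everywhere on the circle. Taking the real part of the inner product with $\psi_j$ gives $\sum_kk|\psi_{j,k}|^2=j-N/2$. ∎

We now show that an echo forces the stable poles of a bounded interpolant toward the circle.

**Proposition 3.3.** *Let $H=G-\varepsilon\varphi^n$, where $\varepsilon>0$ and $G$ is a real polynomial of degree at most $d$ in $\varphi$. Let $\widehat H$ be an imaginary-axis Hermite interpolant of order $N$, and let $\beta$ be the product of the moduli of its poles in $|z|<1$, counted with multiplicity. If $\max\{N,d\}\le m<n-d$, then*
$$
\beta\ge L^{-2}-\tau\big(\|G\|+\|\widehat H\|\big),\qquad
\tau:=\frac1\varepsilon\sqrt{\frac{(d+1)N}{2(n-d-m)}} .
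$$

*Proof.* Write $\widehat H=P(z)/Q(z)$ in lowest terms. Let $w$ have the interpolation points as zeros, with multiplicities $m_j$. Put
$$
y=Q/w=\sum_{k\ge0}y_kz^k,\qquad T=\|[y]_m\|_2 .
$$
Jensen's formula gives $|y_0|=\beta M(Q)$. Also $|P(0)|\le M(P)\le\|\widehat H\|M(Q)$.

Take $h$ from Lemma 3.1. Since $yh$ is a polynomial of degree at most $m$, it equals $[h\,[y]_m]_m$. As $M(w)=1$ and $M(h)\ge1$,
$$
M(Q)\le M(yh)\le\|yh\|_2\le LT. \tag{3.1}
$$

Next consider $yH-P/w=Q(H-\widehat H)/w$. By the Hermite conditions, it vanishes at each zero of $w$ to order $m_j$. It is bounded at infinity, and its only possible pole is $z=0$. Hence it equals the sum of the terms of nonpositive degree in its Laurent series at zero. Multiplying by $-z^n/\varepsilon$, we find that
$$
U:=[y]_n-\varepsilon^{-1}Y,\qquad\text{where}\quad Y:=z^n\Big([yG]_0-\frac{P(0)}{w(0)}\Big),
$$
is a polynomial of degree at most $n$ divisible by $w$. The polynomial $Y$ contains only the powers $n-d,\dots,n$. Since $[yG]_0=[[y]_dG]_0$,
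$$
\|Y\|_2\le\|G\|\,T+\|\widehat H\|M(Q). \tag{3.2}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P$. We claim that $\Pi[y]_n=0$. For $f\in\mathcal P$, the polynomial $f^*(z)=z^n\overline{f(1/\bar z)}$ has degree at most $n-1$. It is divisible by $w$ because the zeros of $w$ lie on the circle. Thus $yf^*$ is a polynomial of degree at most $n-1$. Its coefficient of $z^n$, which is $\sum_{k\le n}y_k\overline{f_k}$, must vanish. This proves the claim.

Since $U(0)=y_0$, we have $U-y_0h\in\mathcal P$. Applying $\Pi$ to it gives
$$
U=y_0(h-\Pi h)-\varepsilon^{-1}\Pi Y .
$$
Only the at most $d+1$ basis elements $\psi_j$ with $j\ge n-d$ occur in $\Pi Y$. Lemma 3.2 and the Cauchy–Schwarz inequality give $\|[\Pi Y]_m\|_2\le\varepsilon\tau\|Y\|_2$. Using $[U]_m=[y]_m$, $\|h-\Pi h\|_2\le L$ and (3.2), we obtain
$$
T\le L\beta M(Q)+\tau\big(\|G\|\,T+\|\widehat H\|M(Q)\big).
$$
By (3.1), $T>0$ and $1\le L^2\beta+\tau\|G\|+\tau L\|\widehat H\|$. The assertion follows because $L\ge1$. ∎

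Let $\sigma_j(\cdot)$ denote the Hankel singular values. Polynomials in $\varphi$ are dense among stable transfer functions, so the next theorem supplies examples near every stable system.

**Theorem 3.4.** *Let $G$ be a real polynomial in $\varphi$, let $\varepsilon>0$ be fixed, and let $N=N(n)=o(\sqrt n)$. Then*
$$
\liminf_{n\to\infty}\ \mathcal E_N(G-\varepsilon\varphi^n)\ge\sigma_1(G).
$$

*Proof.* Take interpolants $\widehat H_n$ whose errors converge along a subsequence to a finite number $e$. With $m=\lfloor n/2\rfloor$, we have $L\to1$ and $\tau\to0$, so $\beta\to1$.

Let $b_n$ be the Blaschke product whose zeros are the poles of $\widehat H_n$ in the disk, normalized by $b_n(0)=\beta$. Then $\|b_n-1\|_2^2=2-2\beta\to0$. Hence $b_n(G-\varepsilon z^{-n})\to G$ in the weak-$*$ topology of $L^\infty$. The functions $b_n\widehat H_n$ are analytic and uniformly bounded in the disk, so they have a weak-$*$ limit point $f\in H^\infty$. Thus $\|G-f\|\le e$. By Nehari's theorem, the distance from $G$ to $H^\infty$ is $\sigma_1(G)$; see [8]. ∎

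For $G=\varphi$ we have $\sigma_1(G)=1$, while the zero model has error at most $1+\varepsilon$. In this case we can follow the error beyond $N=o(\sqrt n)$.

**Theorem 3.5.** *For the systems (1.1) and every $N\ge1$,*
$$
\mathcal E_N(H^{n,\varepsilon})\ge e^{-6N^2/n}-\varepsilon-\frac6\varepsilon\sqrt{\frac Nn}. \tag{3.3}
$$
*If $\varepsilon$ is fixed, $n\to\infty$ and $N/\sqrt n\to t\in[0,\infty)$, then*
$$
\liminf\ \mathcal E_N(H^{n,\varepsilon})\ge e^{-\pi^2t^2/4}-\varepsilon. \tag{3.4}
$$

*Proof.* Put $\eta=\|\varphi-\widehat H\|$, so that the error is at least $\eta-\varepsilon$. We may assume $\eta\le1$, and hence $\|\widehat H\|\le2$. Let $b$ be the Blaschke product of the poles of $\widehat H$ in the disk. The maximum principle applied to $b(1-z\widehat H)$ gives $\beta\le\eta$. By Proposition 3.3 with $d=1$,
$$
\eta\ge L^{-2}-3\tau.
$$

For (3.3), take $m=\lfloor(n-1)/2\rfloor$, so that $m+1\ge n/2$ and $n-1-m\ge n/3$. If $N\le m$, then $L^{-2}\ge e^{-6N^2/n}$ and $3\tau\le6\varepsilon^{-1}\sqrt{N/n}$. If $N>m$, the right side of (3.3) is negative.

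For (3.4), take $m=n-\lceil n^{3/4}\rceil$. Then $\tau\to0$ and $\limsup\log L^2\le\pi^2t^2/4$. ∎

**Corollary 3.6.** *Fix $\varepsilon>0$ and $\Gamma\ge1$ with $(3\Gamma+1)\varepsilon<1$. Apply Algorithm 1 to $H^{n,\varepsilon}$, for which $\mathcal F_*\le\varepsilon$. Allow any $\mathsf r\ge1$, any $R_0$ and $\Omega_0$, any rule for choosing $R_k$ in step 1, and any $\mathtt{tol}\le1/2$. If the returned model has error at most $\Gamma\varepsilon$, then the final subspaces have dimension at least*
$$
\Big(\frac2\pi-o(1)\Big)\sqrt{n\log\frac1{(3\Gamma+1)\varepsilon}}\qquad(n\to\infty).
$$

*Proof.* If $R_k$ is returned, then (2.1) and the stopping test give $\|H-H_k\|\le2\mathcal F(R_{k-1})\le3\Gamma\varepsilon$. Apply (3.4). ∎

Both the derivative conditions and the location of the points are essential. The first-order function $\varphi-\varepsilon$ has error $2\varepsilon$ and matches the values of $H^{n,\varepsilon}$ at $n$ points of the extended axis. The function $\varphi$ has error $\varepsilon$ and Hermite interpolates $H^{n,\varepsilon}$ at $s=1$.

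## 4. Sharpness of the Lower Bound

A cluster of interpolation points attains the order of magnitude found above.

**Theorem 4.1.** *Let $N$ be even, with $\sqrt{n\log(1/\varepsilon)}\le N<n$. Then $\mathcal E_N(H^{n,\varepsilon})\le2\varepsilon$. If $4$ divides $N$, then for $H=H^{n,\varepsilon}$ also*
$$
\inf_{\Omega\subset(0,\infty),\ |\Omega|=N/4}\|H-H_\Omega\|\le2\varepsilon .
$$

*Proof.* We use Laguerre's continued fraction (see [14]),
$$
\varphi(s)^n=1-\cfrac{2n}{s+n+\cfrac{n^2-1}{3s+\cfrac{n^2-4}{5s+\cdots}}}\,,
$$
which ends after $n$ steps. Its convergents are $p_k/q_k$, where $p_k(s)=(-1)^kq_k(-s)$ and
$$
q_0=1,\qquad q_1=s+n,\qquad q_{k+1}=(2k+1)s\,q_k+(n^2-k^2)q_{k-1}.
$$
Induction gives, for $1\le k\le n$,
$$
q_k(\pm1)=\prod_{j=1}^k(n\pm j),\qquad
q_k(s)q_{k-1}(-s)+q_k(-s)q_{k-1}(s)=2n\prod_{j=1}^{k-1}(n^2-j^2)>0. \tag{4.1}
$$
Consecutive convergents thus differ by a constant divided by $q_kq_{k-1}$. Hence $\varphi^n-p_N/q_N=O(s^{-2N-1})$ at infinity.

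By (4.1), $v_k:=(q_k-(n-k)q_{k-1})/(s+1)$ is a polynomial of degree $k-1$. It satisfies $v_1=1$ and $v_{k+1}=(2k+1)q_k-(n+k)v_k$. Another induction gives $v_k(-1)=kq_k(-1)/(n-1)\ge0$. Set
$$
t=\frac{q_N(-1)}{\varepsilon nq_{N-1}(1)+v_N(-1)} .
$$
Then $0<t\le1$, because
$$
\frac{q_N(-1)}{nq_{N-1}(1)}=\Big(1-\frac Nn\Big)\prod_{j=1}^{N-1}\frac{n-j}{n+j}\le e^{-N^2/n}\le\varepsilon .
$$
With $c=t(n-N)>0$, define
$$
g=\frac PQ,\qquad P=(s+1-t)p_N+cp_{N-1},\qquad Q=(s+1-t)q_N+cq_{N-1}.
$$
By (4.1), $Pq_N-Qp_N$ is a nonzero constant. So $P$ and $Q$ are coprime, and $g-\varphi^n=O(s^{-2N-1})$. On the imaginary axis,
$$
|Q|^2-|P|^2=4c(1-t)\operatorname{Re}(q_N\overline{q_{N-1}})\ge0,
$$
which shows $\|g\|\le1$.

Furthermore, $Q=(s+1)(q_N-tv_N)$ and $P(-1)=-2nt\,q_{N-1}(1)$. By the choice of $t$, the pole of $g$ at $-1$ is simple with residue $-2/\varepsilon$. It cancels in $\widehat H:=\varphi-\varepsilon g$, which therefore has degree exactly $N$. The error $H-\widehat H=\varepsilon(g-\varphi^n)$ has norm at most $2\varepsilon$ and vanishes to order $2N+1$ at infinity. This proves the first assertion.

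For the second, use the variable $\zeta=1/s$. Seek real polynomials $a,b$ of degree at most $N$ such that $bH-a$ vanishes, with multiplicity, at the zeros of
$$
\zeta\prod_{\omega\in\Omega}(\zeta^2+\omega^{-2})^4 .
$$
After clearing the denominator of $H$ and taking the remainder modulo this polynomial, we have $2N+1$ linear equations in $2N+2$ unknowns. Their coefficients depend continuously on the numbers $\omega^{-2}$. When these numbers are all zero, every nonzero solution satisfies $a/b=\widehat H$ by a degree count. The solution space is then one-dimensional, so it varies continuously nearby.

Consequently, for distinct frequencies tending to infinity, $a/b$ has degree exactly $N$ and converges to $\widehat H$ uniformly on the axis. By Lemma 2.2, $a/b=H_\Omega$. ∎

Combining Theorems 3.5 and 4.1 gives the following.

**Corollary 4.2.** *Fix $0<\varepsilon<1/4$. Let $N_*$ be the least order of an imaginary-axis Hermite interpolant of $H^{n,\varepsilon}$ with error at most $3\varepsilon$. As $n\to\infty$,*
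$$
\Big(\frac2\pi-o(1)\Big)\sqrt{n\log\frac1{4\varepsilon}}\ \le\ N_*\ \le\ \sqrt{n\log\frac1\varepsilon}+4 .
$$
*The same bounds hold if only the small systems $H_\Omega$ are admitted.*

## 5. Prescribing the Convergence of Algorithm 1

The preceding examples oscillate rapidly on the axis. We now show that local convergence can be arbitrarily slow even if the poles of $H$ stay in a fixed disk and its Hankel singular values decay as quickly as desired. The stopping test is omitted in this section.

Fix an open disk $\Delta=\{|s-s_0|<\rho\}$ with real center and with closure in the open left half-plane. Let $\mathcal A$ consist of the functions that are analytic outside $\overline\Delta$, including at infinity, continuous up to $\partial\Delta$, and real on the real axis. It is a Banach space under the supremum norm $\|\cdot\|_{\mathcal A}$ outside $\Delta$. Convergence in $\mathcal A$ implies uniform convergence of each derivative on the imaginary axis. Expansion in powers of $\rho/(s-s_0)$ realizes every element of $\mathcal A$ on $\ell^2$, with $A=s_0I+\rho Z$ and $Z$ the shift. So Lemma 2.2 applies to all of $\mathcal A$.

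A *peak* of a function is a global maximizer $\omega\in[0,\infty]$ of its modulus at $\mathrm i\omega$. The peak is *regular* if $0<\omega<\infty$ and the second derivative of the modulus is negative there. Put $J=2\mathsf r+1$.

**Assumption 5.1.** The function $G$ is real, proper and rational with poles in $\Delta$, and the following hold.

1. $\|G-R\|$ has a unique minimizer $R_*$ over $\mathcal R_{\mathsf r}$, and $R_*$ has degree exactly $\mathsf r$. We write $\gamma=\|G-R_*\|$, and let $x\mapsto R^x$, $x\in\mathbb R^J$, be a smooth coefficient chart centered at $R_*$.
2. $G-R_*$ has exactly $J+1$ peaks $\nu_0,\dots,\nu_J$, all regular. They continue to local maximizers $\nu_j(x)$ of $|(G-R^x)(\mathrm i\omega)|$, with heights $f_j(x)$.
3. The origin is interior to the convex hull of the vectors $g_j=\nabla f_j(0)$. We choose the chart so that $g_1,\dots,g_J$ are the standard basis vectors.
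4. $\nabla\nu_j(0)^T\mathbf 1\ne0$ for $j=1,\dots,J$, where $\mathbf 1=(1,\dots,1)^T$.
5. The initial set $\Omega_0\subset(0,\infty)$ satisfies $4|\Omega_0|+2\ge\deg G$. The initial error $G-R_0$ has only one peak $\omega_0$, which is regular and not in $\Omega_0$. No $\nu_j$ belongs to $\Omega_0\cup\{\omega_0\}$.

Conditions 1–3 describe a nondegenerate nonsmooth minimizer that is sharp, meaning that the gap grows linearly with the distance from it. Condition 4 says that the peaks $\nu_1,\dots,\nu_J$ move when their heights are raised equally.

**Proposition 5.2.** *Let $\mathsf r\ge1$ and $-1\in\Delta$. For sufficiently small $c>0$, and then sufficiently small $\varepsilon>0$, Assumption 5.1 holds for*
$$
G=\varphi^{\mathsf r}+\varepsilon\varphi^{2\mathsf r+1}(1-c\varphi^{4\mathsf r+4}),\qquad R_*=\varphi^{\mathsf r},
$$
*with suitable $R_0$ and $\Omega_0$.*

*Proof.* Write $\varphi(\mathrm i\omega)=e^{\mathrm i\vartheta}$ with $0\le\vartheta\le\pi$. The peaks are at $\vartheta_j=(2j+1)\pi/(4\mathsf r+4)$, $0\le j\le J$, and they are regular.

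The first variations of $R_*$ are the real polynomials in $\varphi$ of degree at most $2\mathsf r$. Write them as $\varphi^JS$, where $S=\sum_{l=1}^Ja_le^{-\mathrm il\vartheta}$. The corresponding derivative of $f_j$ is $-\sum_la_l\cos l\vartheta_j$. The vectors $(\cos l\vartheta_j)_j$, $0\le l\le J$, are nonzero and orthogonal. Hence the $g_j$ span $\mathbb R^J$ and sum to zero, which gives condition 3.

Any $R$ with $\|G-R\|\le\gamma$ is within $4\varepsilon$ of $R_*$. For small $\varepsilon$ it therefore equals $R^x$ with $x$ small. But
$$
\|G-R^x\|\ge\max_j\operatorname{Re}\big(e^{-\mathrm iJ\vartheta_j}(G-R^x)|_{\vartheta_j}\big)=\gamma+\max_jg_j^Tx+O(|x|^2),
$$
where the $g_j$ and the remainder do not depend on $\varepsilon$. This forces $x=0$ and proves condition 1.

For condition 4, take $S$ with $\operatorname{Re}S(\vartheta_j)=-1$ for $j\ge1$. By implicit differentiation, the velocity of the $j$th peak is a nonzero multiple of
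$$
\frac{d}{d\vartheta}\operatorname{Re}\big((1-ce^{-\mathrm i(4\mathsf r+4)\vartheta})S\big)\Big|_{\vartheta_j}=(\operatorname{Re}S)'(\vartheta_j)+O(c).
$$
Now $1+\operatorname{Re}S$ has mean one, so it is a nonzero polynomial of degree at most $J$ in $\cos\vartheta$. Its $J$ zeros $\cos\vartheta_j$, $j\ge1$, are therefore simple, and the velocities are nonzero for small $c$.

Finally, take $R_0=R^x$ with $x$ a small positive multiple of a vector close to $\mathbf 1$ whose first entry is strictly largest. Choose any sufficiently large $\Omega_0$ avoiding $\omega_0$ and the $\nu_j$. ∎

By continuity, the same proof allows $\varphi^{\mathsf r}$ to be replaced by a nearby function of degree $\mathsf r$ with simple poles.

### 5.1. The Objective Near the Minimizer

Let $|\cdot|$ be the maximum norm on $\mathbb R^J$, and let $U$ be a closed cube centered at zero. We call functions $F_0,\dots,F_J$ on $U$ *almost linear* if
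$$
|F_j(x)-F_j(y)-g_j^T(x-y)|\le\tau|x-y|\qquad(x,y\in U).
$$
The small constant $\tau$ is fixed below.

**Lemma 5.3.** *There is $\kappa>0$ such that, for sufficiently small $\tau$, every almost linear family has the following properties.*

*(a) For $x,y\in U$, some $j$ satisfies $F_j(y)-F_j(x)\ge\kappa|x-y|$.*

*(b) An interior point $x$ is a local minimizer of $\max_jF_j$ if and only if $F_0(x)=\dots=F_J(x)$. It is then sharp and is the unique global minimizer on $U$.*

*(c) If $c>0$ and $|F_j(x)-F_j(y)-c|\le\tau c$ for all $j\ge1$, then $|x-y-c\mathbf 1|\le4\tau c$.*

*Proof.* Condition 3 gives $\kappa>0$ with $\max_jg_j^Tv\ge2\kappa|v|$ for all $v$. For $\tau\le\kappa$ this proves (a). By (a), a point where all $F_j$ agree is a sharp and unique global minimizer.

If some $F_l(x)$ is below the maximum, solve $g_j^Tv_l=-1$ for all $j\ne l$. This is possible because any $J$ of the $g_j$ are independent. When $\tau\max_l|v_l|<1$, the vector $v_l$ is a descent direction, which completes (b).

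For (c), we have $|x-y-c\mathbf 1|\le\tau c+\tau|x-y|$. If $\tau\le1/2$, this gives $|x-y|\le3c$ and the claim. ∎

We choose successively a small $\tau$, small disjoint closed intervals $I_j$ around the $\nu_j$ that avoid $\Omega_0\cup\{\omega_0\}$, a small cube $U$, and a small $\delta_1>0$. Put
$$
f_j^\Phi(x)=\max_{\omega\in I_j}|(\Phi-R^x)(\mathrm i\omega)| .
$$
The choices can be made so that the following hold.

- **(L1)** If $\Phi$ is continuous on the extended axis and $\|\Phi-G\|\le\delta_1$, the $f_j^\Phi$ are almost linear. For $x\in U$, all peaks of $\Phi-R^x$ lie in $\bigcup_jI_j$.
- **(L2)** Every $R\in\mathcal R_{\mathsf r}$ with $\|G-R\|\le\gamma+2\delta_1$ equals $R^x$ for an interior point $x$ of $U$.
- **(L3)** If $\|\Phi-G\|_{\mathcal A}\le\delta_1$, then $|(\Phi-R^x)(\mathrm i\omega)|$ has negative second derivative on $I_j$ and an interior maximizer $\nu_j^\Phi(x)$. For $j\ge1$, we have $\nu_j^\Phi(x)\ne\nu_j^\Phi(y)$ whenever $|x-y-c\mathbf 1|\le4\tau c$ for some $c>0$.

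For (L1), the $x$-gradient of $|(\Phi-R^x)(\mathrm i\omega)|$ is uniformly close to $g_j$ on $I_j\times U$, and taking a maximum over $\omega$ preserves the required inequality. Outside the intervals, $|G-R_*|$ is bounded away from $\gamma$.

For (L2), normalize the coefficients of a minimizing sequence and take a limit point. It represents a minimizer, hence $R_*$. No cancellation can occur because $R_*$ has full degree, so the sequence converges in the chart.

Property (L3) follows from the implicit function theorem and condition 4, since $\nabla\nu_j^\Phi$ is uniformly close to $\nabla\nu_j(0)$.

By Lemma 5.3, for every $\Phi$ in (L1) the function $\|\Phi-R\|$ has a unique global minimizer over $\mathcal R_{\mathsf r}$. It is sharp, and there is no other local minimizer in the interior of $U$. We write $e(\Phi)$ for the minimum value.

### 5.2. Inserting a Spurious Resonance

Let $u=(G-R_*)(\mathrm i\nu_0)/\gamma$. For $\alpha\ge0$ and $t>0$, define
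$$
S_{\alpha,t}(s)=\frac{\alpha tu}{s+t-\mathrm i\nu_0}+\frac{\alpha t\bar u}{s+t+\mathrm i\nu_0}.
$$
As $t\to0$, this function and its derivatives tend to zero away from $\pm\mathrm i\nu_0$. The next lemma puts this resonance into a small system while hardly changing the large one.

**Lemma 5.4.** *Let $\Omega\subset(0,\infty)$ be finite, and let $\Omega'=\Omega\cup\{\omega\}$, where $\omega>0$, $\omega\notin\Omega$ and $\nu_0\notin\Omega'$. Let $\Phi\in\mathcal A$ be rational of degree exactly $4|\Omega|+2$, and let $\alpha>0$. For small $t>0$ there are rational $\Psi_t,\Phi_t\in\mathcal A$, equal to $\Phi$ at infinity and tending to $\Phi$ in $\mathcal A$, such that:*

*(a) $\widehat H_t:=\Psi_t+S_{\alpha,t}$ is stable of degree $4|\Omega'|$, and $\Phi_t$ has degree $4|\Omega'|+2$;*

*(b) $\widehat H_t-\Phi$ vanishes to order four on $\pm\mathrm i\Omega$ and to order two at $\pm\mathrm i\omega$;*

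*(c) $\Phi_t-\widehat H_t$ vanishes to order four on $\pm\mathrm i\Omega'$.*

*Proof.* Condition (b) prescribes $8|\Omega|+4=2\deg\Phi$ data for $\Psi_t$. They tend to those of $\Phi$, so Lemma 2.3 provides $\Psi_t$. The resonance adds two new stable poles.

Fix a real quartic $b$ with distinct nonreal zeros in $\Delta$, none of them a pole of $\Phi$. Seek $\Phi_t=\Xi+a/b$, where $\Xi$ varies near $\Phi$ as in Lemma 2.3 and $a$ is a small real polynomial of degree at most three. There are $8|\Omega'|$ parameters, and (c) prescribes as many data.

Let $q$ be the denominator of $\Phi$. A first variation at $(\Xi,a)=(\Phi,0)$ is
$$
\frac{p}{q^2}+\frac ab=\frac{pb+aq^2}{q^2b},\qquad\deg(pb+aq^2)<8|\Omega'| .
$$
If its data vanish, then $pb+aq^2=0$. Hence $b$ divides $a$, and $a=p=0$. The inverse function theorem gives $\Phi_t\to\Phi$ satisfying (c).

The difference $\Phi_t-\widehat H_t$ has poles at $-t\pm\mathrm i\nu_0$, so it is not identically zero. It has at least $8|\Omega'|+1$ zeros, counting infinity. Therefore $\deg\Phi_t\ge4|\Omega'|+1=\deg\Phi+3$. The degree of $a/b$ is even, so it must be four. ∎

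### 5.3. The Convergence Result

We can now prescribe the convergence one iteration at a time, without disturbing earlier iterations.

**Theorem 5.5.** *Under Assumption 5.1 there is $\delta>0$ with the following property. Let*
$$
\delta\ge c_1>c_2>\cdots>0,
$$
*let $\eta,s_1,s_2,\dots$ be positive, and let $K\in\mathbb N\cup\{\infty\}$. Then there is $H\in\mathcal A$ such that $\|H-G\|_{\mathcal A}<\eta$, $\sigma_j(H)\le s_j$ for all $j>\deg G$, and $\mathcal F$ has a unique, sharp global minimizer. If $K$ is finite, $H$ is rational of order $4(|\Omega_0|+K)+2$. Algorithm 1, started from $R_0,\Omega_0$ and using global minimizers in step 1, satisfies the following for every integer $1\le k\le K$.*

*(i) The frequency $\omega_{k-1}$ is uniquely determined, and no refinement is needed. The small system $H_k$ is well defined and stable, of order $4(|\Omega_0|+k)$.*

*(ii) $R_k$ is the unique global minimizer of $\mathcal F_k$, and its only local minimizer in a fixed neighborhood of $R_*$.*

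*(iii) $(1-\eta)c_k\le\mathcal F(R_k)-\mathcal F_*\le(1+\eta)c_k$.*

*Proof.* **The effect of a narrow resonance.** As $\omega$ passes through $\nu_0$, the first term of $S_{\alpha,t}(\mathrm i\omega)$ moves around the circle with diameter $[0,\alpha u]$. Consequently, as $t\to0$ and uniformly on $U$,
$$
f_0^{\Phi+S_{\alpha,t}}(x)\to F_0(x):=\max\{f_0^\Phi(x),\chi_\alpha(R^x)\},\qquad
\chi_\alpha(R):=\Big|(\Phi-R)(\mathrm i\nu_0)+\frac{\alpha u}2\Big|+\frac\alpha2 .
$$
For $j\ge1$ the limit is $F_j:=f_j^\Phi$. If $\|\Phi-G\|+\alpha<\delta_1$, this family is almost linear by (L1). By (L2), $\max_jF_j$ is minimized in the interior of $U$. Let $v^\Phi(\alpha)$ be its minimum value. It is continuous in $\alpha$, and $v^\Phi(0)=e(\Phi)$.

Choose $\alpha_0>0$ with
$$
2\alpha_0<\min\big\{\delta_1,\ \|G-R_0\|-|(G-R_0)(\mathrm i\nu_0)|\big\}, \tag{5.1}
$$
and set $\delta=(v^G(\alpha_0)-\gamma)/3$. For $\Phi=G$, only $x=0$ makes all $f_j^G(x)\le\gamma$, and there $\chi_{\alpha_0}=\gamma+\alpha_0$. Thus $0<\delta\le\alpha_0/3$. Both $v^\Phi$ and $e(\Phi)$ are 1-Lipschitz in $\Phi$, so
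$$
v^\Phi(\alpha_0)\ge e(\Phi)+\delta\qquad\text{whenever }\|\Phi-G\|\le\delta. \tag{5.2}
$$
We may assume $\eta<\min\{\tau,\delta\}$.

**The induction hypothesis.** We construct rational functions $G_k$ of degree $4(|\Omega_0|+k)+2$ with $\|G_k-G\|_{\mathcal A}<\eta$. With them we construct stable functions $H_l$ of degree $4(|\Omega_0|+l)$, their best approximations $R_l=R^{x_l}$, and distinct frequencies $\omega_l\notin\Omega_0$. For $l\ge1$, $\omega_l$ lies in $I_1\cup\dots\cup I_J$. Writing $\Omega_l=\Omega_0\cup\{\omega_0,\dots,\omega_{l-1}\}$, we require that $\Phi=G_k$ satisfy the following.

- **(P1)** For $1\le l\le k$, the difference $\Phi-H_l$ vanishes at infinity, and to order four on $\pm\mathrm i\Omega_l$.
- **(P2)** For $0\le l\le k$, $\omega_l$ is the only peak of $\Phi-R_l$ and is regular. For $l<k$ it is also the only peak of $H_{l+1}-R_l$.
- **(P3)** For $1\le l\le k$ and $1\le j\le J$,
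$$
|f_j^\Phi(x_l)-e(\Phi)-c_l|<\eta(c_l-c_{l+1}).
$$

These properties persist under sufficiently small perturbations in $\mathcal A$ that vanish at infinity, to order four on $\pm\mathrm i\Omega_k$, and to order two at $\pm\mathrm i\omega_k$. Indeed, each $\omega_l$ remains a critical point, and the remaining conditions that involve $\Phi$ are either unchanged or open. Every later perturbation will be of this kind.

To start, add simple real poles in $\Delta$ with small residues to $G$, obtaining $G_0$ of the required degree. Replace $\omega_0$ by the nearby peak of $G_0-R_0$.

**Choosing the resonance.** Let $\Phi=G_k$. By (5.2), some $\alpha\in(0,\alpha_0]$ satisfies $v^\Phi(\alpha)=e(\Phi)+c_{k+1}$. Let $y$ be the corresponding minimizer. Lemma 5.3(b) gives
$$
F_0(y)=f_1^\Phi(y)=\dots=f_J^\Phi(y)=e(\Phi)+c_{k+1}>f_0^\Phi(y). \tag{5.3}
$$
The last inequality is strict because equality would make $R^y$ a best approximation of $\Phi$.

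First, we claim that the resonance stays below the current error:
$$
\chi_\alpha(R_k)<\|\Phi-R_k\|. \tag{5.4}
$$
For $k=0$ this follows from (5.1). For $k\ge1$, (P3) and (5.3) give $F_j(x_k)>F_j(y)$ for all $j\ge1$. Lemma 5.3(a) then forces $F_0(x_k)<F_0(y)$. Since $F_0(y)<F_1(x_k)\le\|\Phi-R_k\|$, (5.4) follows.

Second, we claim that the candidates for the next frequency are new:
$$
\nu_j^\Phi(y)\notin\Omega_{k+1}\qquad(1\le j\le J). \tag{5.5}
$$
A point of $\Omega_{k+1}\cap I_j$ has the form $\omega_l=\nu_j^\Phi(x_l)$ with $1\le l\le k$. By (P3) and (5.3), Lemma 5.3(c) applies to $x_l$ and $y$ with $c=c_l-c_{k+1}$. Now (L3) gives (5.5).

**Inserting the resonance.** Apply Lemma 5.4 with $\Omega=\Omega_k$ and $\omega=\omega_k$, and set $H_{k+1}=\widehat H_t$. For small $t$, this function is within $\delta_1$ of $G$, so it has a unique best approximation $R^{x_{k+1}}$. By uniform convergence and uniqueness of $y$, we have $x_{k+1}\to y$ as $t\to0$.

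The difference $H_{k+1}-\Phi$ vanishes to order two at $\mathrm i\omega_k$, and tends to zero with its derivatives away from $\pm\mathrm i\nu_0$. Near $\nu_0$, (5.4) keeps $|H_{k+1}-R_k|$ below its value at $\omega_k$. So $\omega_k$ is the only peak of $H_{k+1}-R_k$ for small $t$.

Fix $t$ so small that, in addition, $\Phi_t$ retains all earlier properties and satisfies (P3) for $l=k+1$. By (5.3) and (5.5), we may also assume that $f_0^{\Phi_t}(x_{k+1})$ is below the other $J$ heights, and that the frequencies $\nu_j^{\Phi_t}(x_{k+1})$, $j\ge1$, are outside $\Omega_{k+1}$. Property (P1) for $l=k+1$ is Lemma 5.4(c).

**Breaking ties.** By Lemma 2.3, consider the functions near $\Phi_t$ with the same degree, the same value at infinity, and the same data of order four on $\pm\mathrm i\Omega_{k+1}$. They form a manifold of real dimension four. The complex values at any two of the $J$ new frequencies are local coordinates on it. Hence the difference of any two of the $J$ heights has a nonzero differential, and its zero set is nowhere dense near $\Phi_t$.

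An arbitrarily small perturbation within this manifold therefore makes the heights distinct. Call the result $G_{k+1}$, and let $\omega_{k+1}$ be the location of the largest height. This completes the induction.

**Conclusion of the proof.** Each increment $G_{k+1}-G_k$ can be made arbitrarily small. After choosing $G_k$, we can thus confine all later functions to a closed ball around it in which (P1)–(P3) persist. We take these balls nested, with radii tending to zero, and inside the open $\eta$-ball around $G$. Let $H=G_K$ if $K$ is finite, and $H=\lim G_k$ otherwise.

For $j>\deg G_k$ we have $\sigma_j(H)\le\|H-G_k\|$, and the same holds with $G$ in place of $G_k$. Sufficiently small perturbations and radii therefore give the bounds $s_j$.

By (P1), (P2) and Lemma 2.2, Algorithm 1 generates exactly the constructed $\omega_k$, $H_k$ and $R_k$, without refinement. This proves (i) and (ii). Finally, $\mathcal F(R_k)=\max_{j\ge1}f_j^H(x_k)$, so (P3) gives (iii). ∎

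For finite $K$, the prescribed behavior lasts until the subspaces have dimension $n-2$. So the trivial bound of about $n/4$ subspace expansions is attained. For $K=\infty$, the choice $c_k=\delta/k$ gives sublinear convergence, and any slower decay is equally possible. If $c_k$ has a positive limit, no accumulation point of the iterates is a local minimizer of $\mathcal F$.

The theorem does not contradict [13, §5], whose smoothness assumptions fail here. It shows that uniqueness, sharpness, analyticity and decay of the Hankel singular values cannot take their place.

## 6. Conclusion

We have found two limits of the subspace framework for $\mathcal L_\infty$ model reduction. Hermite interpolation on the imaginary axis can require order proportional to $\sqrt{n\log(1/\varepsilon)}$ for a system within $\varepsilon$ of order one, and no choice of frequencies avoids this. In addition, the framework has no guaranteed rate of convergence at a sharp nondegenerate minimizer.

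The first result is sharp in order of magnitude for the family (1.1). We do not know whether other families require more. The factor $\pi/2$ between the leading constants in Corollary 4.2 also separates the upper and lower bounds for exponential sums in [5].

The second result uses very narrow resonances and initial data fixed before the perturbation. It does not predict typical behavior in floating-point arithmetic. It does show that a convergence theorem for the nonsmooth case must control the small systems, or change how they are built. Interpolation in the right half-plane, as in [6], and interpolation of values alone, as the Loewner framework [12] permits, are both outside the scope of our lower bounds.
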